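# The Round Complexity of Federated Nonconvex Minimax Optimization under Second-Order Similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many communication rounds are needed to find a stationary point of a federated nonconvex-concave minimax problem whose client objectives are $L$-smooth and differ from their average by $\delta$-smooth functions. With $\mu$-strong concavity and an unconstrained dual variable, the answer is $\Theta(\min\{\delta/\mu,\sqrt{\delta/\mu}\}\,L\Delta/\varepsilon^2)$, where $\Delta$ is the initial gap. With concavity alone and a dual domain of diameter $D$, the answer has a jump. It is of order $\delta LD\Delta/\varepsilon^3$ above the accuracy $D\sqrt{L\delta}$, and larger by a factor $\sqrt{L/\delta}$ below it. Both rates are cases of one formula, for which we prove upper and lower bounds that match up to universal constants. The algorithms are deterministic. The lower bound covers all randomized algorithms, with unrestricted messages and any finite budget of local gradient queries.

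## 1 Introduction

We study $n\ge2$ clients who jointly solve

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y}\ f(x,y)\equiv\frac1n\sum_{i=1}^nf_i(x,y).\tag{1}$$

Client $i$ has first-order access to $f_i$, which is concave in $y$ and may be nonconvex in $x$. The goal is a stationary point of the primal function $\Phi(x)\equiv\max_{y\in\mathcal Y}f(x,y)$. We treat both the *nonconvex-strongly-concave* (NC-SC) and the *nonconvex-concave* (NC-C) case. Examples include distributionally robust training and AUC maximization with nonlinear models.

The usual explanation for why local computation saves communication is *second-order similarity*: the differences $f_i-f$ have curvature $\delta$ far below the smoothness constant $L$. For convex minimization, nonconvex minimization and convex-concave saddle problems, the optimal round complexity is obtained by replacing $L$ with $\delta$ in the classical rate. The corresponding question for (1) has been open. We answer it, and find that this substitution rule fails.

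**Related Work.** Under similarity, strongly convex minimization takes about $\sqrt{\delta/\mu}$ rounds [AS15, TSCG22, KBB+22]. Strongly-convex-strongly-concave problems take about $\delta/\mu$ rounds [BSRG21, KBB+22], and nonconvex minimization takes about $\delta\Delta/\varepsilon^2$ rounds [MS21, PWW+22]. Zhou, Ye and Luo [ZYL24] treat convex-concave problems with client sampling and leave the nonconvex case for future work.

Without similarity, the gradient complexity of (1) is $\sqrt{L/\mu}\,L\Delta/\varepsilon^2$ for NC-SC problems [LJJ20, ZYG+21, LTZJ21] and $L^2D\Delta/\varepsilon^3$ for NC-C problems [LJJ20, WGY26, PZL26]. The round bounds for local-update methods in [SPJV22, YLZL22] do not improve on these rates. Zhou [Zho26] recently found a crossover between linear and square-root dependence on the condition number for finite-sum NC-SC problems. That result counts component gradients. We count rounds, with local queries free of charge.

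Our proofs use several known techniques.

- The gradient correction comes from DANE [SSZ14] and SCAFFOLD [KKM+20]. It is applied to both variables of a minimax problem in [SW22, YLZL22, Li24]. Event-triggered communication appears in [CGSY18].
- We accelerate with the scheme of Monteiro and Svaiter [MS13], applied to a double envelope in the sense of [LL86]. This is closely related to the conjugate reformulation of [KG22].
- The hard instance places dual chains inside a primal chain, as in [ZYG+21, LTZJ21], and alternates links between clients, as in [AS15]. We handle randomized algorithms by random rotations, flat regions and soft projections [WS16, CDHS20].

**Our Contribution.** We give matching upper and lower bounds in all of $L,\delta,\mu,D,\Delta,\varepsilon$, with no logarithmic gap. The upper bounds rest on two ideas. When $\delta$ is small, we charge each round to the distance travelled by a proximal saddle point. When $\delta$ is large, a lifting lets one corrected local solve implement one accelerated proximal step. The lower bounds show how the dual player amplifies a weak difference between clients into a large primal gradient. One such mechanism needs a large dual domain, and this causes the jump.

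**Notations.** Unmarked norms are Euclidean. We write $z=(x,y)$ and $\mathcal Z=\mathbb R^{d_x}\times\mathcal Y$, and $\Pi$ is the projection onto $\mathcal Z$. A function is $L$-smooth if its gradient is $L$-Lipschitz. A *residual* of a function $\varphi$ at $z\in\mathcal Z$ is a vector $(\nabla_x\varphi(z),\,\nu-\nabla_y\varphi(z))$, where $\nu$ is in the normal cone of $\mathcal Y$ at $y$. The symbols $O$, $\Omega$, $\Theta$ and $\asymp$ hide only universal constants.

## 2 Settings and Main Results

**Assumption 1 (Smoothness and Concavity).** The set $\mathcal Y$ is closed and convex, with diameter at most $D\in(0,\infty]$. Each $f_i$ is $L$-smooth on $\mathcal Z$ and $\mu$-strongly concave in $y$, where $0\le\mu\le L$. Either $\mu>0$ or $D<\infty$.

**Assumption 2 (Similarity).** Each $f_i-f$ is $\delta$-smooth on $\mathcal Z$, where $0<\delta\le2L$.

**Assumption 3 (Initial Gap).** The clients know a point $z_0=(x_0,y_0)\in\mathcal Z$ with

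$$\Phi(x_0)-\inf\Phi\le\Delta,\qquad \Phi(x_0)-\min_x\{f(x,y_0)+L\|x-x_0\|^2\}\le\Delta .$$

Both inequalities hold if the primal-dual gap at $z_0$ is at most $\Delta$. As $\Phi$ may be nonsmooth, we use the standard criterion based on the Moreau envelope

$$M(u)\equiv\min_x\{\Phi(x)+L\|x-u\|^2\}.$$

A point $u$ is *$\varepsilon$-stationary* if $\|\nabla M(u)\|\le\varepsilon$.

An algorithm alternates between local phases and communication rounds. In a local phase, client $i$ adaptively queries $(f_i,\nabla f_i)$ at arbitrary points. In a round, every client broadcasts an arbitrary message. The clients may share randomness, and one of them produces the output. To *collect* $\nabla f(c)$ at a point $c$ takes two rounds.

We state the algorithms for $\mu>0$, with $\kappa=L/\mu$. The general case follows by regularization. Both use a routine $\mathtt{Local}(c,\varphi)$ that needs no communication. Given an anchor $c$ where $\nabla f(c)$ has been collected, and a quadratic $\varphi$, client 1 runs projected gradient descent-ascent from $c$ on

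$$f_1(z)+\langle\nabla f(c)-\nabla f_1(c),z\rangle+\varphi(z).\tag{2}$$

It stops at a point $z$ where (2) has a residual of norm at most $\delta\|z-c\|$. It returns $z$ and the corresponding normal vector $\nu$.

> **Algorithm 1** (`Lazy-Tracking`, for $\delta\le\mu/8$).
> Set $\theta=\varepsilon/(32\sqrt\kappa)$, $u=x_0$ and $c=z_0$. Collect $\nabla f(c)$. Repeat:
>
> 1. Compute $z=(x,y)$ by $\mathtt{Local}(c,\ L\|x-u\|^2)$.
> 2. If $\delta\|z-c\|>\theta$, set $c\leftarrow z$, collect $\nabla f(c)$, and return to step 1.
> 3. If $2L\|u-x\|\le\varepsilon/2$, output $u$. Otherwise set $u\leftarrow x$.

> **Algorithm 2** (`Lifted-Tracking`, for $\mu/8<\delta\le L/8$).
> Set $\sigma=\mu/(8\delta)$, $\tau=\sqrt{\sigma/(1+\sigma)}$, $u=x_0$, $w=z_0$ and $\hat\Gamma=\Delta/100$. Repeat:
>
> 1. Set $v\leftarrow w$ and do the following $\lceil6/\tau\rceil$ times.
>    - Set $(\bar s,\bar y)\leftarrow(w+\tau v)/(1+\tau)$, $\bar x\leftarrow2u-\bar s$ and $c\leftarrow(\bar x,\bar y)$. Collect $\nabla f(c)$.
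>    - Compute $(x,y)$ and $\nu$ by $\mathtt{Local}\big(c,\ L\|x-\bar s\|^2+\frac L2\|x-\bar x\|^2-2\delta\|y-\bar y\|^2\big)$. Collect $\nabla f(x,y)$.
>    - Set $s\leftarrow x+\frac{1}{2L}\nabla_xf(x,y)$, $w\leftarrow(s,y)$ and $G\leftarrow\big(s+x-2u,\ \frac{1}{4\delta}(\nu-\nabla_yf(x,y))\big)$.
>    - Set $v\leftarrow\Pi\big((1-\tau)v+\tau w-\frac\tau\sigma G\big)$.
> 2. If $L\|u-s\|^2+\hat\Gamma\le\varepsilon^2/(200L)$, output $u$.
> 3. Set $\hat\Gamma\leftarrow(2\hat\Gamma+8L\|u-s\|^2)/100$, and then $u\leftarrow2u-s$.

For $0<\varepsilon\le\min\{LD,\sqrt{L\Delta}\}$, define

$$\mu_\varepsilon=\max\Big\{\mu,\frac{\varepsilon^2}{LD^2}\Big\},\qquad\kappa_\varepsilon=\frac L{\mu_\varepsilon},\qquad\varepsilon_\star=\delta D\sqrt{\frac{L}{\max\{\mu,\delta\}}},$$

$$\mathcal R(\varepsilon)=\frac\Delta{\varepsilon^2}\cdot\begin{cases}\delta\sqrt{\kappa_\varepsilon},&\varepsilon\ge\varepsilon_\star,\\[2pt] \min\{\delta\kappa_\varepsilon,\ \sqrt{L\delta\kappa_\varepsilon}\},&\varepsilon<\varepsilon_\star.\end{cases}\tag{3}$$

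Both theorems refer to this range of $\varepsilon$.

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3, a deterministic algorithm finds an $O(\varepsilon)$-stationary point in $O(1+\mathcal R(\varepsilon))$ rounds. Its number of local queries is bounded independently of the dimension.*

**Theorem 2 (Lower Bound).** *There is a universal $c_0>0$ with the following property. Fix $n\ge2$, a query budget $Q$, and parameters with $\kappa_\varepsilon\ge1/c_0$ and $\mathcal R(\varepsilon)\ge1$. There is a distribution over instances satisfying Assumptions 1–3 on which every randomized algorithm with at most $Q$ queries and $c_0\mathcal R(\varepsilon)$ rounds finds a $c_0\varepsilon$-stationary point with probability at most $1/10$.*

*The set $\mathcal Y$ is a ball of diameter $D$, or the whole space if $D=\infty$. The dimension grows only logarithmically with $Q$.*

In the excluded case $\kappa_\varepsilon=O(1)$, formula (3) reduces to the minimization rate $\delta\Delta/\varepsilon^2$. Two special cases show what is new.

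*NC-SC problems with $D=\infty$.* Replacing $L$ by $\delta$ in the classical rate would predict $(1+\sqrt{\delta/\mu})\,\delta\Delta/\varepsilon^2$. The true rate is larger by a factor of order $L/\max\{\mu,\delta\}$.

*NC-C problems.* Here $\varepsilon_\star=D\sqrt{L\delta}$, and $\mathcal R$ jumps by $\sqrt{L/\delta}$ at this accuracy. Suppose $\delta\ll L$ and $\Delta\ge D^2\sqrt{L\delta}$. The best attainable error then stays at $\Theta(D\sqrt{L\delta})$ while the number of rounds grows from order $\Delta/(D^2\sqrt{L\delta})$ to order $\Delta/(D^2\delta)$. No algorithm avoids this plateau.

| Method | NC-SC, $D=\infty$ | NC-C |
|---|---|---|
| Acceleration without local steps [LJJ20] | $\tilde O(\sqrt{L/\mu})$ | $\tilde O(LD/\varepsilon)$ |
| Proximal point with the solver of [KBB+22] | $\tilde O(1+\delta/\mu)$ | $\tilde O(1+L\delta D^2/\varepsilon^2)$ |
| **This work, upper and lower** | $\min\{\delta/\mu,\sqrt{\delta/\mu}\}$ | $\delta D/\varepsilon$ above $\varepsilon_\star$; $D\sqrt{L\delta}/\varepsilon$ below |

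**Table 1.** Rounds in units of $L\Delta/\varepsilon^2$. The second row is what a direct combination of existing methods gives.

Appendix A.10 shows that an additive warm-up removes the second inequality of Assumption 3. It also treats the NC-SC criterion $\|\nabla\Phi\|\le\varepsilon$.

## 3 Proof of Main Theorems

### 3.1 Upper bound

The analysis uses the following objects.

- The *proximal saddle point* $z^*(u)=(x^*(u),y^*(u))$ is a saddle point of $F_u(z)\equiv f(z)+L\|x-u\|^2$. We have $\nabla M(u)=2L(u-x^*(u))$.
- The *weighted norms* are $\|z\|_\mu^2=L\|x\|^2+\mu\|y\|^2$ and $\|z\|_\delta^2=2L\|x\|^2+4\delta\|y\|^2$.
- The *lifted objective* at $w=(s,y)\in\mathcal Z$ is
$$H_u(w)=\min_x\{f(x,y)+L\|x-s\|^2\}-2L\|s-u\|^2.$$
Its maximum is $\Psi(u)=\max_s\{M(s)-2L\|s-u\|^2\}$. The *lifted gap* is $\Gamma(u,w)=\Psi(u)-H_u(w)$.

Unless stated otherwise, Lemmas 1–5 assume $\mu>0$ and $\varepsilon^2\le4L\Delta$. The latter costs nothing, since $L\|x_0-x^*(x_0)\|^2\le\Delta$ gives $\|\nabla M(x_0)\|^2\le4L\Delta$.

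We first bound the error of a local solve and the sensitivity of the proximal saddle point.

**Lemma 1.** *Each call to $\mathtt{Local}(c,\varphi)$ stops after a number of steps bounded in terms of $L,\mu,\delta$. At its output, $f+\varphi$ has a residual $r$, with the returned $\nu$, such that $\|r\|\le2\delta\|z-c\|$.*

**Lemma 2.** *If $r$ is a residual of $F_u$ at $z$, then $\|z-z^*(u)\|_\mu^2\le\langle r,z-z^*(u)\rangle$, even when $\mu=0$. For $\mu>0$,*

$$\|z-z^*(u)\|_\mu\le\frac{\|r\|}{\sqrt\mu},\qquad\|z^*(u)-z^*(u')\|_\mu\le2\sqrt L\|u-u'\|,\qquad\|z_0-z^*(x_0)\|_\mu^2\le2\Delta .$$

These estimates limit how often Algorithm 1 changes its anchor.

**Lemma 3.** *If $\delta\le\mu/8$, Algorithm 1 outputs an $\varepsilon$-stationary point in $O(1+\kappa\delta\Delta/\varepsilon^2)$ rounds. If also $128\,\delta D\sqrt\kappa\le\varepsilon$, it uses $O(1+\sqrt\kappa\,\delta\Delta/\varepsilon^2)$ rounds.*

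The next two lemmas treat the inner and outer loops of Algorithm 2, for $\mu/8<\delta\le L/8$.

**Lemma 4.** *Step 1 of Algorithm 2 uses $O(\sqrt{\delta/\mu})$ rounds and divides $\Gamma(u,w)$ by at least $100$.*

**Lemma 5.** *Algorithm 2 outputs an $\varepsilon$-stationary point in $O(\sqrt{\delta/\mu}\,L\Delta/\varepsilon^2)$ rounds.*

**Proof of Theorem 1.** Put $\mu_0=\varepsilon^2/(LD^2)\le L$. From the definitions,

$$\varepsilon\ge\varepsilon_\star\iff\delta^2\le\mu_0\mu_\varepsilon\iff\delta D\sqrt{\kappa_\varepsilon}\le\varepsilon.\tag{4}$$

Subtract $8\mu_0\|y-y_0\|^2$ from every $f_i$. This changes nothing if $D=\infty$. The new problem satisfies the assumptions with the same $\delta$ and

$$L'=17L,\qquad\mu'=\mu+16\mu_0\in[\mu_\varepsilon,17\mu_\varepsilon],\qquad\Delta'=9\Delta .$$

In particular $\delta\le L'/8$. We solve the new problem to accuracy $\varepsilon'=600\varepsilon$, returning $x_0$ if $\varepsilon'^2>4L'\Delta'$. There are three cases.

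- Suppose $\varepsilon\ge\varepsilon_\star$. Then (4) gives $\delta\le\sqrt{\mu_0\mu_\varepsilon}\le\mu'/8$ and $128\,\delta D\sqrt{L'/\mu'}\le\varepsilon'$. The second bound of Lemma 3 applies.
- Suppose $\varepsilon<\varepsilon_\star$ and $\delta\le\mu'/8$. The first bound of Lemma 3 applies. Here $\delta\kappa_\varepsilon=O(L)$, so the minimum in (3) has order $\delta\kappa_\varepsilon$.
- Otherwise Lemma 5 applies. Here $\delta\kappa_\varepsilon=\Omega(L)$, so the minimum has order $\sqrt{L\delta\kappa_\varepsilon}$.

Each case uses $O(1+\mathcal R(\varepsilon))$ rounds.

Let $u$ be the output, and let $(x',y')$ be its proximal saddle point in the new problem. Then $2L'\|u-x'\|\le\varepsilon'$. The original $F_u$ has residual $\big(2(L'-L)(u-x'),\,-16\mu_0(y'-y_0)\big)$ at $(x',y')$. By Lemma 2,

$$L\|x'-x^*(u)\|^2\le\varepsilon'\|x'-x^*(u)\|+16\varepsilon^2/L.$$

Hence $L\|x'-x^*(u)\|\le\varepsilon'+4\varepsilon$, and $\|\nabla M(u)\|\le3\varepsilon'+8\varepsilon$. ∎

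### 3.2 Lower bound

We first work in units where smoothness and accuracy are constants. Fix $m\in(0,1]$, $k\in(0,2/m]$ and an integer $T\ge6$. The concavity will have order $m$, and the similarity will have order $km$.

The instance has $T$ stages. Stage $t$ consists of a path of $N$ dual variables and one primal variable $a_t$, which must travel a distance of order $\ell$. The path has links $j=0,\dots,N$ with weights $k_j$. *Private* links are held by only one of two groups of clients. All other links are *public*. We use three types of instance.

| Type | Range | $N$ | $(k_0,\dots,k_N)$ | Private links | $\ell$ |
|---|---|---|---|---|---|
| I | $k\le1$ | $1$ | $(k,1)$ | $j=0$ | $1/(k\sqrt m)$ |
| II | $k\le1$ | $2$ | $(1,k,1)$ | $j=1$ | $1/k$ |
| III | $k>1$ | $2\lceil\sqrt k\rceil$ | $(1,N,\dots,N,1)$ | $0<j<N$ | $1$ |

In all types, $\ell\ge1$ and $Nm=O(1)$.

**Lemma 6.** *There are $\alpha\in[0,k_0]$ and $\beta,\gamma\in[0,1]$, with $\beta=\Omega(\min\{1,k\})$, such that for all $v_0,v_{N+1}\in\mathbb R^T$,*

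$$\min_{v_1,\dots,v_N}\Big\{\frac1{2N}\sum_{j=1}^N\|v_j\|^2+\sum_{j=0}^N\frac{k_j}2\|v_j-v_{j+1}\|^2\Big\}=\frac\alpha2\|v_0\|^2-\beta\langle v_0,v_{N+1}\rangle+\frac\gamma2\|v_{N+1}\|^2 .$$

*The minimizer is $v_j=\theta_jv_0+\theta_j'v_{N+1}$, where $\theta_j,\theta_j'\in[0,1]$ and $\theta_N=\beta$.*

**The primal part.** Fix a $C^\infty$ nondecreasing function $h$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define

$$\chi(t)=\int_0^t(1-h(|s|))\,ds,\qquad V(t)=-\int_0^th(2|s|)\Big(1-h\Big(\frac s{2\ell}\Big)\Big)ds,\qquad\pi(v)=\chi(\|v\|)\frac v{\|v\|},$$

with $\pi(0)=0$. The map $\pi$ is the identity on the unit ball and satisfies $\|\pi(v)\|\le\min\{2,\|v\|\}$. In every dimension it is $1$-Lipschitz and has second derivative $O(1)$.

For $a\in\mathbb R^T$, put $h_0=1$ and $h_t=h(a_t/\ell)$. Define $p,q\in\mathbb R^T$ and two functions by

$$p=\pi\big((h_{t-1}(1-h_t))_{t=1}^T\big),\qquad q_t=-p_t\chi(a_t),$$

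$$W(a)=B_1\sum_{t=1}^TV(a_t)-B_2\sum_{t=1}^{T-1}h_{t+1}\chi(a_t),\qquad S(a)=5\langle p,q\rangle-\frac\gamma2\|q\|^2 .$$

The vector $p$ marks the stages that are ready to start. We have $0\le p_t\le1$, $\|p\|\le2$ and $\|q\|\le4$. Each entry inside $\pi$ involves only two adjacent coordinates, so the chain and product rules give

$$\|\mathrm Dp\|=O(1/\ell),\qquad\|\mathrm D^2p\|=O(1/\ell^2),\qquad\|\mathrm Dq\|+\|\mathrm D^2q\|=O(1).\tag{5}$$

**Lemma 7.** *For suitable universal $B_1,B_2>0$, every $a$ with $a_T\le2\ell$ has an index $t$ with $a_t\le2\ell$ and $\partial_t(W+S)(a)\le-4$.*

**The client functions.** Set $A=5/\beta$, $v_0=Ap(a)$ and $v_{N+1}=q(a)$. The dual variables are $v=(v_1,\dots,v_N)$. Let $\omega_j=3A$ for $j<N$, and $\omega_N=14$. For $\zeta\in[0,1]$, let $\mathrm{soft}_\zeta$ be coordinatewise soft thresholding at level $\zeta$, and define

$$\psi_j(r)=\int_0^{\|\mathrm{soft}_\zeta(r)\|}\min\{s,\omega_j\}\,ds .$$

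This function is convex, being a nondecreasing convex function of the distance to a cube. Its gradient is the projection of $\mathrm{soft}_\zeta(r)$ onto the ball of radius $\omega_j$, so it is $1$-smooth. Coordinates with $|r_t|\le\zeta$ do not affect its value.

For $e\in\{0,1\}$, let

$$E_{j,e}=k_j\,\psi_j\big((v_{j,t}-v_{j+1,t})_{t:\ t+j\equiv e\ (\mathrm{mod}\ 2)}\big).$$

Split the clients into groups $0$ and $1$, of sizes $n_0,n_1\ge n/3$. For a client $i$ in group $e$, define

$$G_i(a,v)=W(a)+\frac\alpha2\|v_0\|^2-\sum_{j\text{ public}}(E_{j,0}+E_{j,1})-\frac n{n_e}\sum_{j\text{ private}}E_{j,e}.$$

Draw independent uniformly random matrices $U\in\mathbb R^{d\times T}$ and $Z\in\mathbb R^{d\times NT}$ with orthonormal columns. Write $U_T$ for the last column of $U$, and let $\pi_\rho(x)=\rho\,\pi(x/\rho)$. The instance is

$$f_i(x,y)=G_i\big(U^\top\pi_\rho(x),\ \sqrt{Nm}\,Z^\top\pi_\rho(y)\big)+\frac{\|x\|^2}{4\ell}-\frac m2\|y\|^2 .\tag{6}$$

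For now $\mathcal Y=\mathbb R^d$. The initial point is $x_0=0$, $y_0=\arg\max_yf(0,y)$.

**Lemma 8.** *There is a universal $C_1\ge1$ such that the following hold when $\zeta>0$ is small enough and $\rho$ is large enough, independently of $d,U,Z$. Here $M$ is defined with $L=C_1$.*

- *(a) Each $f_i$ is $C_1$-smooth and $(m/2)$-strongly concave in $y$. Each $f_i-f$ is $C_1km$-smooth.*
- *(b) For every $x$, the maximizer of $f(x,\cdot)$ has norm at most $C_1/\sqrt m$ in types I and III, and at most $C_1/(k\sqrt m)$ in type II.*
- *(c) Assumption 3 holds with $\Delta=C_1T\ell$. The point $y_0$ depends only on the columns of $Z$ belonging to stage 1.*
- *(d) Every $1$-stationary point $u$ satisfies $\langle U_T,\pi_\rho(u)\rangle\ge1$.*

**Lemma 9.** *If $d\ge C'\log(2+Q)$, where $C'$ depends only on the parameters of the construction, then an algorithm with $Q$ queries and at most $TN/4$ rounds finds a $1$-stationary point of (6) with probability at most $1/10$.*

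**Proof of Theorem 2.** For a small universal $c_1>0$, choose

$$m=\frac{2C_1}{\kappa_\varepsilon},\qquad k=\frac\delta{2C_1\mu_\varepsilon},\qquad b=\frac{c_1\varepsilon}L,\qquad T=\Big\lfloor\frac{L\Delta}{c_1^2\varepsilon^2\ell}\Big\rfloor .$$

Then $km=\delta/L\le2$, and $m\le1$ if $c_0$ is small. If $\varepsilon\ge\varepsilon_\star$, use type I, noting that (4) ensures $k\le1$. Otherwise use type II or III according to $k$.

Replace $f_i(z)$ by $(Lb^2/C_1)f_i(z/b)$. By Lemma 8, the resulting instance is $L$-smooth, $\mu_\varepsilon$-strongly concave and $\delta$-similar, with initial gap at most $\Delta$.

In types I and III, its dual maximizers have norm $O(c_1\varepsilon\sqrt{\kappa_\varepsilon}/L)=O(c_1D)$. In type II they have norm $O(c_1\varepsilon/(\delta\sqrt{\kappa_\varepsilon}))$, which is $O(c_1D)$ by (4). For small $c_1$, restricting $y$ to the ball of radius $D/2$ about the origin therefore leaves $\Phi$ unchanged.

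In types I, II and III respectively,

$$\frac{LN}\ell\asymp\delta\sqrt{\kappa_\varepsilon},\qquad\frac{LN}\ell\asymp\delta\kappa_\varepsilon,\qquad\frac{LN}\ell\asymp\sqrt{L\delta\kappa_\varepsilon}.$$

For small $c_1$ we have $T\ge6$. This follows from $\mathcal R(\varepsilon)\ge1$ in types I and II, and from $\varepsilon^2\le L\Delta$ in type III. Thus $TN=\Omega(\mathcal R(\varepsilon))$. The rescaling turns accuracy $1$ into accuracy $c_1\varepsilon/C_1$, so Lemma 9 proves the theorem. ∎

## 4 Conclusion

Formula (3) gives the round complexity of federated nonconvex-concave minimax optimization under similarity, up to universal constants in the number of rounds and in the accuracy. Similarity helps less than it does in minimization, and a bounded dual domain forces a plateau in the optimal error. Our results assume exact local oracles and full participation. We do not determine the effect of gradient noise or client sampling, or the least local work compatible with the optimal number of rounds.

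## A Deferred Auxiliary Proofs

### A.1 Proof of Lemma 1

The descent-ascent operator $\mathsf A$ of (2) is $\mu$-strongly monotone and $4L$-Lipschitz. With $\eta=\mu/(16L^2)$, the iteration $z^+=\Pi(z-\eta\mathsf A(z))$ is a contraction with factor $\sqrt{1-\mu^2/(16L^2)}$. Let $\hat z$ be its fixed point.

The projection supplies the residual $\mathsf A(z^+)-\mathsf A(z)+(z-z^+)/\eta$ at $z^+$. Relative to $\|c-\hat z\|$, this residual tends to $0$ and $\|z^+-c\|$ tends to $1$, at geometric rates depending only on $L$ and $\mu$. The stopping rule is therefore met after a bounded number of steps. If $c=\hat z$, it is met at once.

Finally, Assumption 2 shows that the gradients of (2) and of $f+\varphi$ differ at $z$ by at most $\delta\|z-c\|$. ∎

### A.2 Proof of Lemma 2

The function $F_u$ is $L$-strongly convex in $x$ and $\mu$-strongly concave in $y$. Proposition 1 gives the first claim. The residual bound follows from $\|z\|\le\|z\|_\mu/\sqrt\mu$.

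At $z^*(u')$, the function $F_u$ has residual $(2L(u'-u),0)$. Together with $\|x\|\le\|z\|_\mu/\sqrt L$, this gives the Lipschitz bound.

For $u=x_0$, strong convexity, strong concavity and Assumption 3 give

$$\tfrac12\|z_0-z^*(u)\|_\mu^2\le F_u(x_0,y^*(u))-F_u(x^*(u),y_0)\le\Delta.\qquad∎$$

### A.3 Proof of Lemma 3

*Length of the primal path.* Whenever step 3 is reached, Lemma 1 gives $\|r\|\le2\theta$. By Lemma 2, the vector $g=2L(u-x)$ satisfies

$$\|g-\nabla M(u)\|\le4\sqrt\kappa\,\theta=\varepsilon/8 .$$

So the output is $\varepsilon$-stationary. If $\|g\|>\varepsilon/2$, Proposition 2 gives

$$M(x)-M(u)\le-\|x-u\|\Big(\frac{\|g\|}2-\frac\varepsilon8\Big)\le-\frac\varepsilon8\|x-u\| .$$

The path of $u$ therefore has length at most $8\Delta/\varepsilon$. Each move has length at least $\varepsilon/(4L)$, so there are at most $32L\Delta/\varepsilon^2$ moves.

*Number of anchors.* Consider any initial sequence of anchors $c^0=z_0,c^1,\dots,c^J$, and put $d_j=\|c^j-c^{j-1}\|>\theta/\delta$. Let $z^j$ be the value of $z^*(u)$ when $c^j$ is created, and let $z^0=z_0$. Lemmas 1 and 2 give

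$$\|c^j-z^j\|\le2\delta d_j/\mu\le d_j/4\qquad(j\ge1).\tag{7}$$

Summing the triangle inequality over $j$ yields

$$\frac{J\theta}{2\delta}\le\frac12\sum_{j=1}^Jd_j\le\sum_{j=1}^J\|z^j-z^{j-1}\|.\tag{8}$$

By Lemma 2 and $\varepsilon^2\le4L\Delta$,

$$\sum_{j=1}^J\|z^j-z^{j-1}\|_\mu\le\sqrt{2\Delta}+16\sqrt L\,\Delta/\varepsilon\le19\sqrt L\,\Delta/\varepsilon .$$

The right side of (8) is thus at most $19\sqrt\kappa\,\Delta/\varepsilon$, which gives $J=O(\kappa\delta\Delta/\varepsilon^2)$.

Bounding the $x$ and $y$ increments separately, the right side of (8) is also at most $19\Delta/\varepsilon+JD$. The additional hypothesis says $D\le\theta/(4\delta)$. In that case $J\theta/(4\delta)\le19\Delta/\varepsilon$, which gives $J=O(\sqrt\kappa\,\delta\Delta/\varepsilon^2)$. ∎

### A.4 Proof of Lemma 4

Let $P=-H_u$. It is the supremum over $x$ of the functions

$$\varphi_x(s,y)=-f(x,y)-L\|x-s\|^2+2L\|s-u\|^2 .$$

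Hence $P-L\|s\|^2-\frac\mu2\|y\|^2$ is convex on $\mathcal Z$. In particular, $P$ is $\sigma$-strongly convex for $\|\cdot\|_\delta$. Let $w^*$ be its minimizer.

*One local solve gives an approximate proximal step.* In one inner iteration, write $\bar w=(\bar s,\bar y)$, and let $w^+=(s,y)$ be the new iterate. The definition of $s$ says that the computed $x$ attains the supremum at $w^+$. So $\nabla\varphi_x(w^+)+(0,\nu)$ is a subgradient of $P$ on $\mathcal Z$. Its representative in the inner product $\langle\cdot,\cdot\rangle_\delta$ is exactly $G$.

The residual in Lemma 1 has components

$$r_x=2L(s-\bar s)+L(x-\bar x),\qquad r_y=\nu-\nabla_yf(x,y)+4\delta(y-\bar y).$$

Using $2u=\bar x+\bar s$, we obtain $G+w^+-\bar w=(r_x/L,\ r_y/(4\delta))$.

Put $X^2=4\|s-\bar s\|^2+\|y-\bar y\|^2$. The formula for $r_x$ gives $\|z-c\|\le X+\|r\|/L$. Since $\|r\|\le2\delta\|z-c\|$ and $\delta\le L/8$, it follows that $\|r\|\le\frac83\delta X$. Therefore

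$$\|G+w^+-\bar w\|_\delta^2\le\frac{\|r\|^2}{4\delta}\le4\delta X^2\le\|w^+-\bar w\|_\delta^2 .$$

Expanding the left side gives

$$\|G\|_\delta^2\le2\langle G,\bar w-w^+\rangle_\delta.\tag{9}$$

*Acceleration.* Let $\mathcal E=P(w)-P(w^*)+\frac\sigma2\|v-w^*\|_\delta^2$. The projection $\Pi$ is nonexpansive for $\|\cdot\|_\delta$, because $\mathcal Z$ is a product set. By convexity of the squared norm,

$$\frac\sigma2\|v^+-w^*\|_\delta^2\le(1-\tau)\frac\sigma2\|v-w^*\|_\delta^2+\tau\frac\sigma2\|w^+-w^*\|_\delta^2-\tau\langle G,(1-\tau)v+\tau w^+-w^*\rangle_\delta+\frac{\tau^2}{2\sigma}\|G\|_\delta^2 .$$

Add the following two inequalities, with weights $\tau$ and $1-\tau$:

$$P(w^+)-P(w^*)+\frac\sigma2\|w^+-w^*\|_\delta^2\le\langle G,w^+-w^*\rangle_\delta,\qquad P(w^+)-P(w)\le\langle G,w^+-w\rangle_\delta .$$

As $(1+\tau)\bar w=w+\tau v$, the result is

$$\mathcal E^+\le(1-\tau)\mathcal E-(1-\tau^2)\langle G,\bar w-w^+\rangle_\delta+\frac{\tau^2}{2\sigma}\|G\|_\delta^2\le(1-\tau)\mathcal E .$$

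The last step uses (9) and $\tau^2/\sigma=1-\tau^2$. Initially $v=w$, so $\mathcal E\le2\Gamma(u,w)$. The claim follows from $2e^{-6}<1/100$. ∎

### A.5 Proof of Lemma 5

We have $\inf\Phi\le M(u)\le\Psi(u)$. Also $\Psi(u)\le\Phi(u)$, because $M(s)\le\Phi(u)+L\|s-u\|^2$. Assumption 3 then gives $\Gamma(x_0,z_0)\le\Delta$.

Let $s^*$ be the first component of the maximizer of $H_u$. The convexity shown in A.4 gives

$$\Gamma(u,w)\ge L\|s-s^*\|^2\qquad\text{for all }w=(s,y)\in\mathcal Z.\tag{10}$$

For any displacement $\eta$,

$$H_{u+\eta}(w)=H_u(w)+4L\langle s-u,\eta\rangle-2L\|\eta\|^2 .$$

Maximizing over $w$ and using (10) yields

$$\Psi(u+\eta)\le\Psi(u)+4L\langle s^*-u,\eta\rangle+2L\|\eta\|^2 .$$

Now take the algorithm's $w$ and its step $\eta=u-s$. The last three displays and Young's inequality give

$$\Gamma(u+\eta,w)\le2\Gamma(u,w)+8L\|\eta\|^2,\qquad\Psi(u+\eta)\le\Psi(u)-L\|\eta\|^2+4\Gamma(u,w).$$

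By Lemma 4 and induction, $\Gamma(u,w)\le\hat\Gamma$ at every visit to step 2. The Lyapunov function $\mathscr H=\Psi(u)-\inf\Phi+6\hat\Gamma$ is nonnegative, starts below $2\Delta$, and satisfies

$$\mathscr H^+-\mathscr H\le-L\|\eta\|^2-2\hat\Gamma+\tfrac6{100}\big(2\hat\Gamma+8L\|\eta\|^2\big)\le-\tfrac12\big(L\|\eta\|^2+\hat\Gamma\big).$$

So the algorithm stops after $O(L\Delta/\varepsilon^2)$ outer iterations.

Optimality of $s^*$ gives $\nabla M(s^*)=4L(s^*-u)$. By Lemma 2, $\nabla M$ is $6L$-Lipschitz. Hence at termination

$$\|\nabla M(u)\|^2\le100L^2\|s^*-u\|^2\le200L\big(L\|\eta\|^2+\hat\Gamma\big)\le\varepsilon^2.\qquad∎$$

### A.6 Proof of Lemma 6

The problem separates over coordinates, so assume $T=1$. The minimizer is linear in $(v_0,v_{N+1})$. For boundary values in $[0,1]$, clipping every $v_j$ to $[0,1]$ cannot increase the objective. Thus $\theta_j,\theta_j'\in[0,1]$. Differentiating the minimum in the boundary values, and using $k_N=1$, gives

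$$\alpha=k_0(1-\theta_1),\qquad\beta=\theta_N,\qquad\gamma=1-\theta_N'.$$

Put $\theta_0=1$, $\theta_{N+1}=0$ and $I_j=k_j(\theta_j-\theta_{j+1})$. Then $I_N=\theta_N=\beta$, and for $1\le j\le N$ the optimality conditions give

$$I_{j-1}=I_j+\theta_j/N,\qquad\theta_{j-1}=\theta_j+I_{j-1}/k_{j-1}.$$

So $\max\{\theta_{j-1},I_{j-1}\}\le(1+1/N)(1+1/k_{j-1})\max\{\theta_j,I_j\}$. Iterating,

$$1\le3\beta\prod_{j=0}^{N-1}(1+1/k_j).$$

The product is at most $2/k$, $4/k$ and $6$ in types I, II and III respectively. ∎

### A.7 Proof of Lemma 7

By (5), $\|\nabla S\|\le C_S$ for a universal $C_S$. Choose $B_2=C_S+4$ and $B_1=B_2(1+2\|h'\|_\infty)$.

Call $t$ *off* if $|a_t|<1$, and *on* if $a_t>2\ell$. Note that $V'\le0$ and $\chi'\ge0$ everywhere.

1. If some $t$ is neither off nor on, then $V'(a_t)=-1$. Hence $\partial_tW\le-B_1+2B_2\|h'\|_\infty=-C_S-4$.
2. If some $t$ is off and $t+1$ is on, then $\partial_tW\le-B_2=-C_S-4$.
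3. Otherwise, since $T$ is not on, there is a $t$ such that all earlier indices are on and all indices from $t$ onward are off. Near $a$, the vector $p$ is then the $t$-th basis vector, and $S=-5a_t-\frac\gamma2a_t^2$. So $\partial_tS\le-4$ and $\partial_tW\le0$. ∎

### A.8 Proof of Lemma 8

*(a)* First omit $\pi_\rho$ from (6). By (5) and Lemma 10, the terms have the following smoothness constants as functions of $(x,y)$.

- The terms $W$ and $E_{N,e}$ have constant $O(1)$.
- The terms $E_{0,e}$ and $\frac\alpha2\|v_0\|^2$ have constant $O(k_0(A^2/\ell^2+Nm))$. As $A=O(\max\{1,1/k\})$, this is $O(km)$ in type I and $O(1)$ otherwise.
- The sum $\sum_{0<j<N}E_{j,e}$ has constant $O(Nm\max_{0<j<N}k_j)=O(km)$ in types II and III, because each $v_j$ appears in at most two terms.

So the private terms are $O(km)$-smooth, and the whole function is $O(1)$-smooth.

The first term of (6), without $\pi_\rho$, is concave in $y$. Its gradient is bounded by some $\Lambda$ independent of $d,U,Z$. By Lemma 10, inserting $\pi_\rho$ costs only $O(\Lambda/\rho)$ in the smoothness, similarity and concavity bounds. Taking $\rho$ large proves (a).

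*(b)* Let $\bar G=\frac1n\sum_iG_i$ and $\Phi_\zeta(a)=\max_v\{\bar G(a,v)-\|v\|^2/(2N)\}$.

The minimizer in Lemma 6 satisfies $\|v_j-v_{j+1}\|\le2A+4\le3A$ and $\|v_N-v_{N+1}\|\le14$. When $\zeta=0$, every $\psi_j$ therefore agrees with its quadratic in value and gradient at this point. By concavity the point attains $\Phi_0(a)$. Since $\beta A=5$, we get $\Phi_0=W+S$. This point also satisfies $\|v_j\|\le3A$ and $\|v_N\|\le14$.

As $\zeta\to0$, both $\bar G$ and $\nabla\bar G$ converge uniformly. Strong concavity gives uniform convergence of the maximizer. Danskin's formula then gives uniform convergence of $\nabla\Phi_\zeta$. Fix $\zeta>0$ so that the maximizer, $\Phi_\zeta$ and $\nabla\Phi_\zeta$ are all within $1$ of their limits.

A maximizer $y$ of $f(x,\cdot)$ satisfies $m\|y\|\le\Lambda$. For large $\rho$ it lies where $\pi_\rho$ is the identity. Thus $y=Zv/\sqrt{Nm}$, where $v$ attains $\Phi_\zeta$, and

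$$\Phi(x)=\Phi_\zeta(U^\top\pi_\rho(x))+\frac{\|x\|^2}{4\ell}.\tag{11}$$

It follows that $\|y\|\le(3A+1)/\sqrt m$ in every type. In type I, where $N=1$, we have $\|y\|\le15/\sqrt m$. This proves (b).

*(c)* We have $\Phi(0)\le1$. Since $V\ge-4\ell$, equation (11) gives $\inf\Phi\ge-O(T\ell)$. Also $\|\nabla_xf(z_0)\|=\|\nabla\Phi(0)\|=O(1)$. The second gap in Assumption 3 is therefore at most $\|\nabla_xf(z_0)\|^2/(2C_1)=O(1)$.

At $a=0$, the vectors $v_0$ and $v_{N+1}$ vanish outside stage 1. Setting all dual coordinates of later stages to zero cannot decrease the objective, so the unique maximizer vanishes on those stages.

*(d)* Let $x=x^*(u)$. Then $\|\nabla\Phi(x)\|=\|\nabla M(u)\|\le1$ and $\|x-u\|\le1/2$. By (11), $\|x\|\le2\ell(\Lambda+1)$, which is below $\rho-1$ for large $\rho$. So $\pi_\rho$ is the identity near $x$ and $u$.

Put $a=U^\top x$. If $a_T\le2\ell$, Lemma 7 gives a unit direction in which the derivative of $\Phi$ at $x$ is at most $-4+1+1=-2$. This is a contradiction. Hence $a_T>2\ell\ge2$, and (d) follows. ∎

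### A.9 Proof of Lemma 9

List the coordinates stage by stage, in the order $v_{1,t},\dots,v_{N,t},a_t$. Call them $\xi_1,\dots,\xi_P$, and order the columns of $Z$ and $U$ in the same way. List the links $(t,j)$ lexicographically. Link number $l$ then has right endpoint $\xi_l$ if $j<N$, and right endpoint $-p_t\chi(\xi_l)$ if $j=N$.

*A missing link blocks progress.* Suppose link $r$ is private and client $i$ does not hold it. We claim that on the open set

$$\{\,|\xi_l|<\zeta/2\ \text{ for all }l\ge r\,\},\tag{12}$$

the function $G_i$ depends only on $\xi_1,\dots,\xi_{r-1}$.

Let $t$ be the stage of link $r$. On (12), we have $h_s=0$ and $V(a_s)=0$ for all $s\ge t$. So $W$ and $p$ depend only on $a_1,\dots,a_{t-1}$, and $p_s=0$ for $s>t$. Every link after $r$ has both endpoints smaller than $\zeta/2$ in absolute value, so it has no effect. Link $r$ is absent from $G_i$. The earlier links involve only $p$ and coordinates before $r$. This proves the claim.

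*Simulation.* Let $r_1<\dots<r_K$ be the private links in stages $2,\dots,T$. Then $K=(T-1)\max\{1,N-1\}$, so $K-2\ge TN/4$. These links alternate between the two groups. In types II and III this uses that $N$ is even.

Fix the algorithm's random seed and suppose it uses at most $K-2$ rounds. In local phase $j\le K-1$, each client lacks exactly one link $r\in\{r_j,r_{j+1}\}$. Consider a simulated run that answers this client's queries using (6) with $\xi_l$ set to zero for all $l\ge r$.

By Lemma 8(c) and induction, everything known at the start of phase $j$ depends only on columns before $r_j$. Hence the client's queries in this phase depend only on columns before its cutoff $r$. Conditional on those columns, each remaining column is uniform on a sphere in a subspace of dimension at least $d-P$.

Treat the output as one more query. Since $\|\pi_\rho\|\le2\rho$, Lemma 11 and a union bound show that all queries lie in their sets (12), except with probability

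$$2P(Q+1)\exp(-c'(d-P)),$$

where $c'>0$ does not depend on $d$ or $Q$. This is at most $1/10$ for the stated dimension.

Outside the exceptional event, the claim shows that all simulated values and gradients are correct. The real and simulated runs then coincide. Their output satisfies $|\langle U_T,\pi_\rho(u)\rangle|<1/2$, so by Lemma 8(d) it is not $1$-stationary. ∎

### A.10 Initialization and the Gradient Criterion

Both algorithms converge linearly when $u$ is held fixed. In Algorithm 1, the estimate (7) shows that replacing $c$ by the output of $\mathtt{Local}$ divides $\|c-z^*(u)\|$ by at least $3$. In Algorithm 2, this is Lemma 4.

*Initialization.* Suppose the second gap in Assumption 3 is only bounded by some $\Delta_0\ge\Delta$. That inequality was used only to ensure $\|c^0-z^*(x_0)\|_\mu^2\le2\Delta$ or $\Gamma(x_0,w)\le\Delta$. Iterating at $u=x_0$ restores these bounds. So Theorem 1 holds with an additional

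$$O\big((1+\sqrt{\delta/\mu_\varepsilon})\log(2\kappa_\varepsilon\Delta_0/\Delta)\big)$$

rounds.

*Gradient criterion.* Let $\mu>0$ and $D=\infty$, so that no regularization is added. When the algorithm stops, put $\hat x=x^*(u)$ for Algorithm 1, and $\hat x=x^*(s^*)=2u-s^*$ for Algorithm 2. In both cases $\|\nabla\Phi(\hat x)\|=O(\varepsilon)$ by Proposition 2.

At that time $\|z-z^*(u)\|\le2\theta/\mu$ in the first case, and $\Gamma(u,w)=O(\varepsilon^2/L)$ in the second. Iterating at fixed $u$ for $O((1+\sqrt{\delta/\mu})\log(2\kappa))$ more rounds locates $\hat x$ to within $\varepsilon/(\kappa L)$. This gives a point with $\|\nabla\Phi\|=O(\varepsilon)$.

Conversely, $F_u$ has residual $(\nabla\Phi(u),0)$ at the point $(u,\arg\max_yf(u,y))$. Lemma 2 gives $\|\nabla M(u)\|\le2\|\nabla\Phi(u)\|$, so Theorem 2 also holds for the gradient criterion.

## B Toolbox Lemmas

The following facts are standard.

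**Proposition 1.** *Let $\varphi$ be smooth, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. Residuals $r,r'$ at $z,z'$ satisfy*

$$\langle r-r',z-z'\rangle\ge\mu_x\|x-x'\|^2+\mu_y\|y-y'\|^2 .$$

*If $\mu_x>0$, and either $\mu_y>0$ or $\mathcal Y$ is compact, then $\varphi$ has a saddle point. At that point $0$ is a residual.*

**Proposition 2** ([DD19] and Danskin's theorem). *Under Assumption 1, $M$ is differentiable, $\nabla M(u)=2L(u-x^*(u))$, and*

$$M(u')\le M(u)+\langle\nabla M(u),u'-u\rangle+L\|u'-u\|^2 .$$

*If $\mu>0$, then $\Phi$ is $2\kappa L$-smooth, $\nabla\Phi(x)$ equals $\nabla_xf$ at the dual maximizer, and $\nabla\Phi(x^*(u))=\nabla M(u)$.*

**Lemma 10.** *Let $\psi$ be $\lambda$-smooth with $\|\nabla\psi\|\le\Lambda$. Let $R$ satisfy $\|\mathrm DR\|\le b_1$ and $\|\mathrm D^2R\|\le b_2$. Then $\psi\circ R$ is $(\lambda b_1^2+\Lambda b_2)$-smooth. If $\psi$ is concave, so is $\psi\circ R-\frac{\Lambda b_2}2\|\cdot\|^2$.*

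**Lemma 11.** *If $\xi$ is uniform on the unit sphere of a $d'$-dimensional subspace, $\|w\|\le1$ and $t>0$, then $\Pr(|\langle\xi,w\rangle|\ge t)\le2e^{-d't^2/2}$.*
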